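# Why One Sixteenth? A Short Proof for Search without Priors with Two Offers

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent searches without recall among two offers drawn independently from the same unknown distribution on $[0,1]$. Her loss is measured against an agent who knows the distribution. The main result of Bergemann and Schlag (2011) is that minimax loss equals $1/16$, and equals $1/8$ if only deterministic rules are allowed. We give a short, self-contained proof. The first upper bound comes from completing a square and the second from rounding the acceptance probability. No reduction to special distributions and no saddle point calculation is needed.

*Keywords:* search, no recall, minimax loss, randomization.

*JEL codes:* D83, C61, D81

## 1 Introduction

A searcher who cannot return to a rejected offer has to compare what she sees with what she expects to see next. This is easy when she knows the distribution of offers. What should she do when she knows only their range?

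Bergemann and Schlag (2011, Proposition 1) answer this question for two independent and identically distributed offers in $[0,1]$. Accepting the first offer with probability equal to its value keeps the loss, relative to knowing the distribution, at or below $1/16$. No rule has a better guarantee. The best deterministic guarantee is $1/8$, and it is achieved by the cutoff $1/2$.

Their argument begins with a reduction to distributions with two atoms, one of them at $0$ or $1$. It then optimizes over the atoms and their weights for deterministic rules, and separately constructs a saddle point of a game against nature for stochastic rules. The reduction does not hold as stated (see Section 3.2), although the result is correct.

Our method is to compute the loss of the linear rule against an arbitrary distribution. This loss is half the mean absolute deviation minus the variance, so completing a square gives $1/16$. The cutoff rule needs no separate optimization. It is obtained by rounding the linear rule, and rounding at most doubles the probability of a mistake. Two test distributions then show that neither bound can be improved.

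Two of these ingredients are borrowed. The test distributions are those of Bergemann and Schlag (2011). The rounding argument is the familiar observation in learning theory that a majority vote errs at most twice as often as a randomly drawn voter (see Lacasse et al., 2006). The contribution of this note is the identity for the linear rule and its combination with rounding.

We know of no other proof of the result, and related work addresses different questions. Parakhonyak and Sobolev (2015) study search without priors in a market. Schlag and Zapechelnyuk (2021) allow recall and compare payoffs by their ratio. Hill and Kertz (1982) and Kleiner (2026) compare an agent who knows the distribution with a prophet who knows the realized offers. The constant $1/16$ also arises there for two offers, but it measures a different gap. Mahdian et al. (2026, Theorem 3.1) analyze a linearly declining threshold for fixed values that arrive in random order. Their proof ends with a quadratic bound of the kind used here, as does that of Proposition 5 in Bergemann and Schlag (2011). In both, the quadratic is in the difference between two offers. In ours it is in the distance of one offer from the mean.

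Section 2 sets up the model. Section 3 states and proves the result and compares the proof with the original one. Section 4 concludes.

## 2 The Model

Two offers are drawn independently from a distribution $G$ on $[0,1]$. The agent does not know $G$. She observes the first offer and either takes it or gives it up for good. In the latter case she takes the second offer, which is never worse than her outside option of $0$. Any other bounded range $[a,b]$ is covered by rescaling, which multiplies all losses by $b-a$.

A *rule* is a measurable function $s:[0,1]\to[0,1]$, where $s(v)$ is the probability of taking a first offer of value $v$. It is *deterministic* if its values lie in $\{0,1\}$. No monotonicity or continuity is assumed.

Let $V$ be the first offer, and write
$$\mu=EV,\qquad X=V-\mu .$$
Rejecting yields $\mu$ in expectation, so the expected payoff of $s$ is
$$\pi(s,G)=E\big[s(V)V+(1-s(V))\mu\big]=\mu+E[s(V)X].$$

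### 2.1 Measuring Loss

The *loss* of $s$ at $G$ is $L(s,G)=\max_{s'}\pi(s',G)-\pi(s,G)$. The maximum is attained by accepting exactly when $X>0$. With $X^+=\max\{X,0\}$ and $X^-=\max\{-X,0\}$, we therefore have
$$L(s,G)=E[X^+]-E[s(V)X]. \tag{1}$$
Substituting $X=X^+-X^-$ gives
$$L(s,G)=E\big[(1-s(V))\,X^+ + s(V)\,X^-\big]. \tag{2}$$
The two nonnegative terms in (2) are the costs of rejecting a good offer and of accepting a bad one.

Minimax loss is $\bar L=\inf_s\sup_G L(s,G)$. We write $\bar L_d$ for the same quantity when $s$ ranges over deterministic rules only. A distribution is *least favorable* for $s$ if it maximizes $L(s,\cdot)$.

## 3 Two Identically Distributed Offers

### 3.1 Minimax Loss

A first offer of $1/2$ leaves the agent in a dilemma. It may be the best offer available or the worst. Let $G^-$ put equal weight on $0$ and $1/2$, and let $G^+$ put equal weight on $1/2$ and $1$. She should accept $1/2$ under $G^-$ and reject it under $G^+$. It turns out that this dilemma alone determines minimax loss.

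**Proposition 1 (Bergemann and Schlag, 2011)** *Suppose that two offers are drawn independently from the same unknown distribution on $[0,1]$.*

*(i) The rule $s^*(v)=v$ minimizes maximum loss among all rules, and $\bar L=1/16$.*

*(ii) The rule $s_d^*(v)=1_{\{v\ge 1/2\}}$ minimizes maximum loss among all deterministic rules, and $\bar L_d=1/8$.*

The proof shows more than the values. It gives the exact loss of $s^*$ at every distribution, and it shows that the factor of two between the rules is a bound at each distribution, not only in the worst case.

**Proof.** *The linear rule.* Fix any $G$. Since $EX=0$, we have $E[X^+]=\frac12E|X|$ and $E[VX]=E[X^2]$. Hence (1) gives
$$L(s^*,G)=\frac12E|X|-E[X^2]=\frac1{16}-E\left[\Big(|X|-\frac14\Big)^2\right]\le\frac1{16}. \tag{3}$$

*The cutoff rule.* For every $v\in[0,1]$ we have $s_d^*(v)\le 2v$ and $1-s_d^*(v)\le 2(1-v)$. Hence (2) gives
$$L(s_d^*,G)\le 2L(s^*,G)\le\frac18. \tag{4}$$

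*No rule does better.* Under both $G^-$ and $G^+$, the offer $1/2$ has probability $1/2$ and lies at distance $1/4$ from the mean. Keeping only its contribution to (2), we obtain for every rule $s$
$$L(s,G^-)\ge\frac{1-s(1/2)}{8},\qquad L(s,G^+)\ge\frac{s(1/2)}{8}. \tag{5}$$
The right-hand sides add up to $1/8$, so one of them is at least $1/16$. If $s$ is deterministic, then one of them equals $1/8$. ■

### 3.2 Least Favorable Distributions

Bergemann and Schlag (2011) also exhibit least favorable distributions and a prior under which a Bayesian loses most. Both can be read off from (3)–(5), which in fact identify all least favorable distributions for the two rules. For a prior $\mathcal G$ over distributions, write $L(s,\mathcal G)=\int L(s,G)\,d\mathcal G(G)$.

**Proposition 2 (Worst Cases)** *In the setting of Proposition 1:*

*(i) A distribution is least favorable for $s^*$ if and only if it puts equal weight on $t$ and $t+1/2$ for some $t\in[0,1/2]$.*

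*(ii) The only least favorable distribution for $s_d^*$ is $G^+$.*

*(iii) The prior $\mathcal G^*$ that puts equal weight on $G^-$ and $G^+$ maximizes $\inf_s L(s,\mathcal G)$ over all priors, and the maximum is $1/16$.*

**Proof.** Equality holds in (3) exactly when $|X|=1/4$ almost surely. As $EX=0$, the two signs of $X$ are then equally likely. This proves (i).

By (4), $L(s_d^*,G)=1/8$ requires $G$ to be one of the distributions in (i). For these, (2) gives $L(s_d^*,G)=\frac18\big(1-s_d^*(t+1/2)+s_d^*(t)\big)$. This equals $1/8$ if $t=1/2$ and $0$ otherwise, which proves (ii).

Finally, (3) gives $L(s^*,\mathcal G)\le1/16$ for every prior $\mathcal G$, while (5) gives $L(s,\mathcal G^*)\ge1/16$ for every rule $s$. This proves (iii). ■

These worst cases also show why the reduction in the original proof cannot be used as it stands. Let $G_{v,\mu}$ be the distribution with mean $\mu$ that is supported on $\{0,v\}$ or on $\{v,1\}$. The reduction rests on the identity
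$$L(s,G)=\int L(s,G_{v,\mu})\,dG(v),$$
which is asserted for rules with $s(0)=0$ and $s(1)=1$.

Take $s=s^*$ and let $G$ put equal weight on $1/4$ and $3/4$. By (3), the left-hand side is $1/16$. Under either $G_{1/4,1/2}$ or $G_{3/4,1/2}$, the distance $|X|$ equals $1/4$ with probability $2/3$ and $1/2$ with probability $1/3$. By (3) again, the right-hand side is $\frac1{16}-\frac13\cdot\frac1{16}=\frac1{24}$. So the identity fails. Our proof of Proposition 1 does not need it, because (3) and (4) hold for every $G$.

## 4 Conclusion

With two independent offers from a common unknown distribution on $[0,1]$, minimax loss follows from three short steps: completing a square, rounding, and comparing two distributions. The steps also explain the constants. The number $1/16$ is the maximum of $x(1/2-x)$, where $x$ is the distance of an offer from the mean. The number $1/8$ is twice as large because rounding at most doubles each mistake, and at the offer $1/2$ it does exactly that under $G^+$.

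Identity (3) uses that the value of continuing equals the mean of the current offer. This generally fails with search costs, with an uncertain second offer, or with three or more offers, and we make no claim about those cases.
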